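# Work-Neutral Capacity Provisioning with I.I.D. Arrivals: The Optimal Competitive Ratio Is Doubly Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimization of flow time plus the cost of changing the number of active servers is considered, in the model of Vaze and Nair where servers may not idle. The numbers of unit jobs arriving in different slots are i.i.d., with an arbitrary known law of mean at most $\Lambda$. The benchmark is an offline optimum that sees the realized arrivals. For switching weight $1\le\alpha\le\Lambda$, the optimal competitive ratio is determined up to an additive constant. It is $\log_{4/3}(\ln\Lambda/\ln\ln\ln\Lambda)+O(1)$ for quadratic switching cost, and $\log_2(\ln\alpha/\ln\ln\ln\alpha)+O(1)$ for linear switching cost. The upper bounds hold for all $\alpha\ge1$. The lower bounds hold even for randomized algorithms with a polynomially long exact forecast.

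## 1 Introduction

Vaze and Nair [1] study a capacity provisioning problem in which the queue is modelled explicitly. With $n(t)$ outstanding jobs and $s(t)$ active servers in slot $t$, the problem is

$$\min_{s(t)}\ \sum_t n(t)+\alpha\sum_t|s(t)-s(t-1)|^p,\qquad p\in\{1,2\}.\tag{1}$$

Its distinctive feature is *work neutrality*: cumulative service may never exceed cumulative arrivals. If the queue runs dry, servers must be switched off at once, whatever this costs. Waiting jobs therefore also serve as insurance against an abrupt shutdown.

In [1], worst-case input is measured against the offline optimum, while stochastic input is measured against the best *online* policy. This leaves a natural question. If the arrivals are i.i.d. and their law is known, how much is it worth to know their realization?

One might expect a constant factor. We show that the factor is unbounded but only doubly logarithmic, and we find it up to an additive constant.

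### 1.1 Prior Work

#### 1.1.1 Capacity provisioning

Lin et al. [2] formulated right-sizing as online convex optimization with switching cost, with no backlog carried between slots. Rutten and Mukherjee [3] allow backlog and obtain a 5-competitive algorithm for linear switching cost, in a fluid model where idling is permitted.

For problem (1), [1] states worst-case ratios of $4\alpha^{1/4}$ (linear cost, $\alpha>1$) and 20 (quadratic cost). In a continuous-time model with Poisson arrivals and exponential job sizes, it gives a ratio of $1+2\alpha$ against the best online policy.

#### 1.1.2 Stochastic control of service rates

Charging for changes in the production rate goes back at least to Beckmann [4], and hysteresis is a standard response to such charges [5]. Safety stocks that prevent idleness are familiar in stochastic networks [6]. Qu and Varma [7] obtain sharp trade-offs between reward and queue length, using a control that strengthens as the queue empties.

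#### 1.1.3 Queues with future information

Spencer, Sudan and Xu [8] show a logarithmic gap between online and offline admission control in heavy traffic, which a logarithmic forecast window removes. Christou et al. [9] show a constant gap for batching with Poisson arrivals, which decays exponentially in the length of the window.

### 1.2 Comparison with Prior Work

Our benchmark is that of [8, 9], but our bounds are uniform over all arrival laws, including heavy-tailed ones. To our knowledge, this ratio has not been studied for (1). Our lower bound is incompatible with the ratio of 20 stated in [1], and Remark 10 gives a direct counterexample to that statement. No result of [1] is used below.

We borrow several standard tools: quadratic drift bounds in the style of Kingman [10], hysteresis, and the Vitali covering argument. The doubly logarithmic bounds come from layered induction, as in the analysis of balanced allocations by Azar, Broder, Karlin and Upfal [11].

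### 1.3 Our Contributions

1. **Upper bound.** We give a deterministic algorithm with integer server counts. For every arrival law, its cost is a constant times the offline cost, plus a doubly logarithmic delay per job. For quadratic cost the guarantee does not depend on $\alpha$.
2. **Lower bound.** We show that this delay is necessary for a steady stream with rare empty slots. In contrast to [8, 9], even a polynomially long forecast does not remove it.
3. **Tightness.** The resulting bounds on the ratio agree up to an additive constant. The base of the outer logarithm is $2$ for linear cost and $4/3$ for quadratic cost.

## 2 Stochastic Input

### 2.1 Model

At the start of slot $t\ge1$, $X_t$ unit jobs arrive. The $X_t$ are i.i.d. copies of a nonnegative integer random variable $X$ with mean $\lambda>0$. An algorithm chooses an integer $s(t)\ge0$, leaving the backlog

$$q(t)=q(t-1)+X_t-s(t),\qquad q(0)=s(0)=0.$$

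Work neutrality is the constraint $q(t)\ge0$, and $n(t)=q(t-1)+X_t$. An online algorithm knows the law of $X$, sees $X_1,\dots,X_t$ before choosing $s(t)$, and may randomize. We assume $\alpha\ge1$.

Write $\Delta s(t)=s(t)-s(t-1)$ and

$$\langle f\rangle=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E f(t).$$

The cost of an algorithm $\mathcal A$ is

$$C_{\mathcal A}=\langle n+\alpha|\Delta s|^p\rangle=\lambda+\langle q+\alpha|\Delta s|^p\rangle.$$

Let $\mathsf{OPT}_T$ be the least cost of slots $1,\dots,T$ for the realized arrivals. Put

$$C_{\mathsf{OPT}}=\liminf_{T\to\infty}\frac{\mathbb E\,\mathsf{OPT}_T}{T},\qquad W=C_{\mathsf{OPT}}-\lambda\ge0.$$

For an integer $\Lambda\ge1$, the optimal competitive ratio is

$$\rho_p(\alpha,\Lambda)=\sup_X\ \inf_{\mathcal A}\ \frac{C_{\mathcal A}}{C_{\mathsf{OPT}}},$$

where the supremum is over laws with $\lambda\le\Lambda$ and $C_{\mathsf{OPT}}<\infty$. Define

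$$\gamma=\frac{2p}{2p-1},\qquad K=\begin{cases}\min\{\alpha,\Lambda\},&p=1,\\ \Lambda,&p=2.\end{cases}$$

Throughout, $O(\cdot)$ hides absolute constants, and $\log^+=\max\{0,\log\}$. Our **main result** is the following.

**Theorem 1.** *For $K\ge100$,*

$$\rho_p(\alpha,\Lambda)\le\log_\gamma\frac{\ln K}{\ln\ln\ln K}+O(1).$$

*If also $\alpha\le\Lambda$, then*

$$\rho_p(\alpha,\Lambda)\ge\log_\gamma\frac{\ln K}{\ln\ln\ln K}-O(1).$$

Proofs omitted from this section are in the Appendix.

### 2.2 Serving a Single Batch

For $x>0$, let

$$\tau(x)=\max\Big\{\frac\alpha x,\ \sqrt\alpha,\ (\alpha x^{p-1})^{1/(2p)}\Big\},\qquad h(x)=x\tau(x),\qquad D(x)=\Big\lceil\frac{x}{\tau(x)}\Big\rceil,$$

and let $h(0)=0$. These are the natural duration, cost and number of servers for a batch of $x$ jobs.

For $x\le\sqrt\alpha$ we have $h(x)=\alpha$ and $D(x)=1$. For $x\ge\sqrt\alpha$, the function $\tau$ is nondecreasing and $\tau(x)\le x$, so $D(x)\le2x/\tau(x)$. In all cases $\tau\ge1$, $h$ is nondecreasing, and $h(2x)\le4h(x)$. The definition of $\tau$ gives

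$$h(x)=\alpha\max\Big\{1,\ \frac{x}{\tau(x)},\ \frac{x^p}{\tau(x)^{2p-1}}\Big\}.\tag{2}$$

Treating $x\le\sqrt\alpha$ and $x>\sqrt\alpha$ separately, we obtain

$$\alpha D(x)\big(1+D(x)^2/x\big)^{p-1}\le10h(x)\qquad(x\ge1/2).\tag{3}$$

**Lemma 2.** *(a) For every integer $x\ge1$ there is a nonnegative integer sequence $\phi_x$, called a pulse, that vanishes outside $0\le j<4\tau(x)$ and satisfies*

$$\sum_j\phi_x(j)=x,\qquad \alpha\sum_j|\Delta\phi_x(j)|^p\le40h(x).$$

*(b) Suppose that batches of i.i.d. sizes $Z_t$ are each served by their own pulse, starting on arrival. Then $\langle q\rangle\le4\,\mathbb Eh(Z)$ and $\langle\alpha|\Delta s|^p\rangle\le40\,\mathbb Eh(Z)$.*

### 2.3 Algorithm

The algorithm splits each batch at a scale $\theta$. Given $\theta>0$, put

$$Y=\min\{X,\lfloor2\theta\rfloor\},\qquad Z=X-Y,\qquad \mu=\mathbb EY,\qquad \sigma^2=\operatorname{Var}Y.$$

Let $m$ be an integer nearest to $\mu$. In this subsection $\tau=\tau(\theta)$ and $D=D(\theta)$.

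**Definition 3.** A pair $(\theta,\omega)$ with $\theta\ge2\lambda$ and $0<\omega\le1$ is *admissible* if

$$\tau\sigma^2\le5\omega^2\theta^2,\qquad \tau|\mu-m|\le5\omega\theta,\qquad \mathbb Eh(Z)\le2\theta.$$

The next lemma is all that we need to know about the offline optimum.

**Lemma 4.** *There is an absolute constant $c_1$ such that $(\theta,\omega)$ is admissible whenever $0<\omega\le1$ and $\theta\ge\max\{2\lambda,\ c_1W/\omega^4\}$.*

Admissibility is an explicit condition on the law of $X$. A suitable $\theta$ can therefore be found by doubling from $2\lambda$, without computing $C_{\mathsf{OPT}}$.

Fix an admissible pair. Algorithm $\mathsf{BANKS}$ serves the $Z_t$ excess jobs of slot $t$ by a pulse, and serves the other $Y_t$ jobs as follows.

**The banks.** Let $z=2\omega^{-1/(2p)}$ and $\delta_0=0$. For $i\ge1$, let

$$r_i=4^i\big\lceil z^{\gamma^i}\big\rceil,\qquad \delta_i=\min\{m,Dr_i\}.$$

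Let $k\ge0$ be the least index with $\delta_k=m$. For $1\le i\le k$, bank $i$ has size $d_i$, ramp length $L_i$ and margin $b_i$, where

$$d_i=\delta_i-\delta_{i-1},\qquad L_i=\lceil2^{-i}\theta/\delta_i\rceil,\qquad b_i=\delta_iL_i.$$

These banks hold $m$ servers in total. An additional bank $0$ has $d_0=D$, $L_0=\lceil\theta/D\rceil$ and $b_0=DL_0$. The thresholds are

$$H_i=m+\sum_{j=i+1}^k(m+b_j)\quad(1\le i\le k),\qquad H_0=D+m+\sum_{j=1}^k(m+b_j).$$

**Calling a bank.** Maintain a virtual queue with $V(0)=0$ and

$$V(t)=V(t-1)-g(V(t-1))+Y_t,\qquad g(v)=\sum_{i=0}^kd_i\mathbf 1\{v>H_i\}.$$

Bank $i$ is *called* in slot $t$ if $V(t-1)>H_i$. The thresholds ensure $g(v)\le v$, so $V(t)\ge0$.

**Activating servers.** Bank $i$ keeps a bit $y_i(t)$, equal to $0$ for $t\le0$. Its *debt* is the number of slots so far in which it was called, minus the number in which $y_i=1$. In each slot the bit keeps its value unless this would move the debt outside $[0,L_i]$, in which case it flips. Server $u\in\{0,\dots,d_i-1\}$ of the bank is active in slot $t$ if and only if $y_i(t-(u\bmod L_i))=1$.

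Thus, as the queue falls, ever larger banks are withdrawn ever faster. The next lemma shows that the large withdrawals are rare.

**Lemma 5.** *Let $\theta\ge1/2$. Put $\pi_i=\langle\mathbf 1\{V\le H_i\}\rangle$ for $1\le i\le k$, $\pi_0=\omega$, and $\pi^+=\langle\mathbf 1\{V>H_0\}\rangle$. Then*

$$\delta_i\pi_i\le25\cdot2^i\pi_{i-1}\,\theta/\tau\qquad(1\le i\le k),\tag{4}$$

$$\langle V\rangle\le H_0+O(\theta),\qquad D\pi^+\le|\mu-m|+\sum_{i=1}^k\delta_i\pi_i.\tag{5}$$

**Theorem 6.** *For every admissible pair, $\mathsf{BANKS}$ is work neutral and satisfies*

$$\langle q\rangle\le k\lambda+O(\theta),\qquad \langle\alpha|\Delta s|^p\rangle=O(\theta),\qquad k\le1+\log_\gamma^+\frac{\ln K}{\ln z}.$$

*Proof.* By Lemma 2(b), the excess jobs have backlog and switching cost $O(\theta)$. If $\theta<1/2$, then $Y=0$, $k=0$ and no bank is ever called. So assume $\theta\ge1/2$.

*Backlog.* A bank's debt lies in $[0,L_i]$, and its servers follow its bit with delay less than $L_i$. Hence the bank is never ahead of its virtual service, and is at most $2d_iL_i\le2b_i$ behind it. The backlog of the $Y$ jobs therefore lies between $V(t)$ and $V(t)+2\sum_ib_i$. This proves work neutrality.

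We have $m\le2\mu\le\theta$ and $D\le3\theta$. Since $r_{i+1}\ge4r_i$, we also have $\sum_{i\le k}\delta_i\le3m$. For $i\ge1$,

$$2^{-i}\theta\le b_i\le2^{-i}\theta+\delta_i,$$

and $b_0\le4\theta$, so $\sum_{i=0}^kb_i=O(\theta)$. The integers $\delta_0,\dots,\delta_k$ increase strictly, so $k\le m$ and $km\le k\mu+m/2$. Thus $H_0\le k\lambda+O(\theta)$, and (5) gives the bound on $\langle q\rangle$.

*Switching cost.* For $1\le j<k$ we have $\delta_j\ge r_j\theta/\tau$, so (4) gives

$$\pi_j\le25\cdot2^{-j}z^{-\gamma^j}\pi_{j-1}.$$

The value of $\gamma$ is chosen so that $\sum_{j=1}^{i-1}\gamma^j=(2p-1)\gamma^i-2p$. Also $\omega z^{2p}\le16$ and $r_i\le2\cdot4^iz^{\gamma^i}$. Multiplying the inequalities for $j<i$, we get an absolute constant $c$ with

$$\pi_{i-1}\,r_i^{2p-1}\le c^i\,2^{-i^2/2}\qquad(1\le i\le k).\tag{6}$$

Every completed run of $y_i=1$ contains at least $L_i$ uncalled slots, and every completed run of $y_i=0$ contains at least $L_i$ called slots. Successive flips are therefore at least $L_i$ slots apart, so their ramps do not overlap. Each flip costs the bank, considered on its own, at most $\alpha d_i\lceil d_i/L_i\rceil^{p-1}$.

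For $i\ge1$, by (4), the rate of flips is at most

$$2\pi_i/L_i=2\pi_i\delta_i/b_i\le50\cdot4^i\pi_{i-1}/\tau.$$

By (3), the cost of a flip is at most

$$\alpha\delta_i(1+\delta_i^2/b_i)^{p-1}\le10\cdot2^ir_i^{2p-1}\theta\tau.$$

By (6), bank $i$ thus has switching cost at most $500(8c)^i2^{-i^2/2}\theta$.

For bank $0$, admissibility and (4)–(6) give $D\pi^+=O(\theta/\tau)$. Its rate of flips is at most $2\pi^+/L_0=O(1/\tau)$, and by (3) each flip costs at most $10\theta\tau$.

The map $f\mapsto\langle|f|^p\rangle^{1/p}$ satisfies the triangle inequality, and the $p$-th roots of the bounds above sum to $O(\theta^{1/p})$. So the banks and pulses together have switching cost $O(\theta)$.

*Number of banks.* If $k\ge2$, then $Dr_{k-1}<m$, so $z^{\gamma^{k-1}}\le m/(4D)\le\lambda$. For $p=1$ we also have $m/D\le\min\{\theta,\tau\}\le\sqrt\alpha$. Hence $z^{\gamma^{k-1}}\le K$. ∎

*Proof of the upper bound in Theorem 1.* With $\omega=1$, Lemma 4 allows $\theta=O(C_{\mathsf{OPT}})$. Theorem 6 then gives, for every law,

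$$C_{\mathsf{BANKS}}\le O(C_{\mathsf{OPT}})+\lambda\log_\gamma^+\ln K.\tag{7}$$

Let $R=\log_\gamma\ln K$. If $W>R^{-1/2}C_{\mathsf{OPT}}$, then $\lambda\le(1-R^{-1/2})C_{\mathsf{OPT}}$, and (7) bounds the ratio by $R-\sqrt R+O(1)$.

Otherwise take $\omega=R^{-1/8}$. Lemma 4 still allows $\theta=O(C_{\mathsf{OPT}})$, and now $\ln z\ge\frac1{32}\ln R$. So $k\le R-\log_\gamma\ln R+O(1)$.

In both cases the ratio is at most

$$R-\log_\gamma\ln R+O(1)=\log_\gamma\frac{\ln K}{\ln\ln\ln K}+O(1).\qquad∎$$

The guarantee extends to any common job size, with each job using at most one server at a time.

**Corollary 7.** *If all jobs have integer size $w$, there is an online algorithm of cost at most $O(C_{\mathsf{OPT}}+\alpha)+\lambda\log_\gamma^+\ln K$. For $\alpha\le w\lambda$, its ratio is at most $O(1)+w^{-1}\log_\gamma^+\ln K$.*

### 2.4 Lower Bound

Let $1\le\alpha\le\Lambda$. The symbols defined in this subsection are local to it. Put

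$$\tau=\tau(\Lambda)=(\alpha\Lambda^{p-1})^{1/(2p)},\qquad R=\log_\gamma\ln\tau,\qquad \eta=\frac1{R\tau}.$$

Then $K^{1/4}\le\tau\le K^{1/2}$. We take $K$ large, and in particular $R\ge20$. The input is

$$X_t=\begin{cases}0&\text{with probability }\eta\quad\text{(an outage)},\\ \Lambda&\text{otherwise.}\end{cases}$$

An offline algorithm can slow down gently before each outage and save exactly the jobs that it will need.

**Lemma 8.** *For this input, $C_{\mathsf{OPT}}\le\Lambda(1+44/R)$.*

We say that an algorithm has *forecast* $F$ if it sees $X_1,\dots,X_{t+F}$ before choosing $s(t)$.

**Theorem 9.** *Fix $\varepsilon\in(0,1)$, and let $K$ be sufficiently large in terms of $\varepsilon$. On this input, every randomized algorithm with forecast $F\le\tau^{1-\varepsilon}$ has $C_{\mathcal A}\ge(k-2)\Lambda$, where*

$$k=\big\lfloor R-\log_\gamma(38\varepsilon^{-1}\ln R)\big\rfloor.$$

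*Proof.* Since $k\le R$, we may assume $C_{\mathcal A}\le R\Lambda$. Let $\bar q=\langle q\rangle\le R\Lambda$. The *frequency* of a sequence of events means $\langle\cdot\rangle$ of their indicators.

*Fast changes are rare.* Let $M(t;L,\delta)$ be the event that $|s(t+j)-s(t)|>\delta/2$ for some $1\le j\le L$. On this event, the switching cost in $(t,t+L]$ is at least $\alpha(\delta/2)^p/L^{p-1}$. By Markov's inequality and $\alpha=\tau^{2p}\Lambda^{1-p}$, its frequency is at most

$$R\Big(\frac{2L\Lambda}{\delta\tau^2}\Big)^p.\tag{8}$$

*The layers.* Put $u_0=1/R$ and $\delta_0=R^5\Lambda/\tau$. For $1\le i\le k$, put

$$L_i=\lfloor\tau u_{i-1}^\gamma R^{-5}\rfloor,\qquad u_i=L_i/\tau,\qquad \delta_i=\Lambda/(RL_i).$$

The choice of $k$ gives $R^{-19\gamma^k}\ge\tau^{-\varepsilon/2}$. We claim that $u_i\ge R^{18-19\gamma^i}$, which holds for $i=0$. If it holds for $i-1$, then $\gamma\ge4/3$ gives

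$$u_{i-1}^\gamma R^{-6}\ge R^{18-19\gamma^i}\ge\tau^{-\varepsilon/2}.$$

The argument of the floor is then at least $1$, so rounding loses a factor of at most $2\le R$, and the claim follows. In particular $L_i\ge\tau^{1-\varepsilon/2}\ge2F$. The definitions also give $\delta_i\ge2\delta_{i-1}$.

For $0\le i\le k$, define

$$a_i=\bar q+\Lambda-i\Lambda(1-1/R),\qquad E_i(t)=\{q(t)\le a_i,\ s(t)\ge\Lambda-\delta_i\},$$

$$\pi_i=\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb P(E_i(t)).$$

We show by induction that $\pi_i\ge u_i^{2p}$.

*Base case.* The frequency of $q(t)>a_0$ is at most $\bar q/(\bar q+\Lambda)\le R/(R+1)$. Let $L=\lceil\tau/R\rceil\le2\tau/R$. If $s(t)<\Lambda-\delta_0$, then at least one of the following occurs:

- an outage in $(t,t+L]$, with frequency at most $2R^{-2}$;
- $M(t;L,\delta_0)$, with frequency at most $4R^{-5}$ by (8);
- $q(t+L)\ge L\delta_0/2\ge R^4\Lambda/2$, with frequency at most $2R^{-3}$.

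Hence $\pi_0\ge1/(R+1)-8R^{-2}\ge R^{-2}\ge u_0^{2p}$.

*Inductive step.* Suppose that $E_{i-1}(t)$ holds, that there is an outage in $(t+F,t+L_i]$, and that $M(t;L_i,\delta_i)$ fails. Then $s\ge\Lambda-\delta_{i-1}-\delta_i/2\ge\Lambda-\delta_i$ throughout $(t,t+L_i]$, and

$$q(t+L_i)\le a_{i-1}-\Lambda+L_i\delta_i=a_i.$$

So $E_i(t+L_i)$ holds. The outage event is independent of $E_{i-1}(t)$, and its probability is at least $1-e^{-\eta L_i/2}\ge u_i/(4R)$. By (8), the frequency of $M(t;L_i,\delta_i)$ is at most $4R^3u_i^{2p}$. Finally, $u_{i-1}^{2p}=(u_{i-1}^\gamma)^{2p-1}\ge R^5u_i^{2p-1}$. Therefore

$$\pi_i\ge\frac{u_{i-1}^{2p}u_i}{4R}-4R^3u_i^{2p}\ge\Big(\frac{R^4}4-4R^3\Big)u_i^{2p}\ge u_i^{2p}.$$

Thus $\pi_k>0$, and work neutrality forces $a_k\ge0$. Since $k\le R$, this gives $\bar q\ge(k-2)\Lambda$. ∎

*Proof of the lower bound in Theorem 1.* Bounded $K$ is covered by the $O(1)$ term. For large $K$, take $F=0$ and $\varepsilon=1/2$. By Lemma 8 and Theorem 9, the ratio is at least

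$$\frac{k-2}{1+44/R}\ge R-\log_\gamma\ln R-O(1).$$

The claim follows because $R=\log_\gamma\ln K+O(1)$. ∎

**Remark 10.** The offline schedule in Lemma 8 has bounded backlog. Ending the input at slot $T$ and clearing the queue therefore adds a cost that is bounded independently of $T$. It follows that, for quadratic cost, no online algorithm has a bounded ratio on all finite inputs, even when $\alpha=1$.

For the rule $s(t)=\lceil\min\{\beta\sqrt{n(t)/\alpha},\,n(t)\}\rceil$ of [1], this can be seen directly. If $\lambda$ jobs arrive in every slot, the rule keeps up only when $n(t)>\alpha(\lambda-1)^2/\beta^2$. Serving jobs on arrival costs only $\lambda$ per slot in the long run.

*Discussion.* Both proofs follow the same recursion. Suppose that the queue is depleted to some level for a fraction $\pi$ of the time. Rebuilding one slot's worth of jobs $r$ times faster than usual costs $r^{2p-1}$ times more, so after a further outage the algorithm can afford $r\approx\pi^{-1/(2p-1)}$. The next level is then occupied for a fraction $\pi/r\approx\pi^\gamma$ of the time. Each slot's worth of reserve thus raises the risk to the power $\gamma$, and about $\log_\gamma\ln K$ such steps make a complete shutdown affordable.

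## 3 Conclusions

For work-neutral capacity provisioning with i.i.d. arrivals, we have determined the value of knowing the future up to an additive constant when $\alpha\le\Lambda$. Beyond a constant factor, the whole loss comes from a reserve of waiting jobs that protects against runs of low arrivals.

The results concern long-run average cost and a known arrival law. The absolute constants are large and have not been optimized. The exact ratio for quadratic cost with $\alpha>\Lambda$, and the case of unequal job sizes, remain open.

## Appendix A: Missing Proofs

### Proof of Lemma 2

(a) Let $\ell=\lceil\tau(x)\rceil$ and $d=\lceil x/\ell\rceil\le D(x)$. Give $\ell$ jobs to each of $d-1$ servers, and the remaining jobs to one more. Server $u\in\{0,\dots,d-1\}$ works without interruption from slot $u\bmod\ell$. All work is done by slot $2\ell-2<4\tau(x)$.

We have $\sum_j|\Delta\phi_x(j)|\le2d$. In any slot, at most $\lceil d/\ell\rceil$ servers start and at most $\lceil d/\ell\rceil+1$ stop. Since $1/\ell\le D(x)/x$, we get $|\Delta\phi_x(j)|\le2(1+D(x)^2/x)$. Now apply (3).

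(b) Assume $\mathbb Eh(Z)<\infty$ and put $\phi_0=0$. A batch of size $x$ contributes at most $4h(x)$ to $\sum_tq(t)$, which gives the backlog bound. Moreover,

$$\Delta s(t)=\sum_{j=0}^{t-1}\Delta\phi_{Z_{t-j}}(j)$$

is a sum of independent terms. For $p=1$, use the triangle inequality. For $p=2$, the variance is at most $\sum_j\mathbb E|\Delta\phi_Z(j)|^2\le40\,\mathbb Eh(Z)/\alpha$. The mean is $\mathbb E\phi_Z(t-1)$, which tends to $0$ because $\sum_j\mathbb E\phi_Z(j)=\mathbb EZ<\infty$. ∎

### Proof of Lemma 5

Given $V(t-1)=v$, the next state $V'$ has variance $\sigma^2$ and mean $v+e(v)$, where $e(v)=\mu-g(v)$. Hence every $f$ with a 2-Lipschitz derivative satisfies

$$\mathbb Ef(V')\le f(v+e(v))+\sigma^2.\tag{9}$$

Note that $e(v)\ge\delta_i-1/2\ge\delta_i/2$ whenever $v\le H_i$ and $i\ge1$.

Fix $1\le i\le k$, and take $f(v)=((H_i+b_i-v)^+)^2$. There are three cases.

- If $v\le H_i$, put $y=H_i+b_i-v\ge b_i\ge\delta_i$. Then $f(v+e(v))-f(v)\le(y-\delta_i/2)^2-y^2\le-\delta_ib_i/2$.
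- If $H_i<v\le H_{i-1}$ and $i\ge2$, then $e(v)>0$, so $f(v+e(v))\le f(v)$. If instead $i=1$, then $e(v)=\mu-m$, and $f(v+e(v))-f(v)\le3b_1|\mu-m|$.
- If $v>H_{i-1}$, the spacing of the thresholds gives $v-g(v)\ge H_i+b_i$. So $f(v)=f(V')=0$ surely.

Apply (9) in the first two cases, sum over time, and use $f\ge0$. This gives

$$\tfrac12\delta_ib_i\pi_i\le\sigma^2\pi_{i-1}\quad(i\ge2),\qquad \tfrac12\delta_1b_1\pi_1\le\sigma^2+3b_1|\mu-m|.$$

Admissibility and $b_i\ge2^{-i}\theta$ now give (4).

Next take $f(v)=((v-a)^+)^2$ with $a=H_0+\mu$. If $v\le H_0$, then $f(v+e(v))=0$. Otherwise $e(v)\le-D/2$. In both cases,

$$f(v+e(v))\le f(v)-D(v-a-D/2)^+.$$

Summing (9) over time gives $\langle(V-a-D/2)^+\rangle\le\sigma^2/D\le5\theta$. Since $\mu,D=O(\theta)$, the first part of (5) follows.

Finally, $V\ge0$ implies $\sum_{t<T}g(V(t))\le\sum_{t\le T}Y_t$. Substitute

$$g(v)=m+D\,\mathbf 1\{v>H_0\}-\sum_{i=1}^kd_i\mathbf 1\{v\le H_i\},$$

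take expectations and use $d_i\le\delta_i$. This gives the second part. ∎

### Proof of Corollary 7

Consider the unit-job instance with arrivals $wX_t$ and weight $w\alpha$. Every schedule for the original instance is feasible for it, at no more than $w$ times the cost. Run $\mathsf{BANKS}$ on it with $\omega=1$, obtaining speeds $s'$, cumulative service $S'$ and backlog $q'$. By Lemma 4 and Theorem 6,

$$\langle q'\rangle/w\le O(C_{\mathsf{OPT}})+\lambda\log_\gamma^+\ln(wK),\qquad \langle\alpha|\Delta s'|^p\rangle=O(C_{\mathsf{OPT}}).$$

Start jobs so that $\lfloor S'(t)/w\rfloor$ have started by slot $t$, and run each for $w$ consecutive slots. This is feasible because $q'\ge0$. The number of active servers is

$$s(t)=\lfloor S'(t)/w\rfloor-\lfloor S'(t-w)/w\rfloor,$$

which is within $1$ of the average of the last $w$ values of $s'$. Hence the switching cost is $O(C_{\mathsf{OPT}}+\alpha)$, and $\langle n\rangle\le w\lambda+\langle q'\rangle/w+1$. To finish, use $C_{\mathsf{OPT}}\ge w\lambda$ and $\log_\gamma^+\ln(wK)\le\log_\gamma^+\ln K+O(w)$. ∎

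### Proof of Lemma 8

Let $I_t$ be the indicator of an outage in slot $t$, and let $\phi=\phi_\Lambda$. Let $t_0\ge0$ be the first time with no outage in $(t_0,t_0+4\tau]$. It has finite mean. Serve jobs on arrival until $t_0$, at finite expected cost. Afterwards use

$$s(t)=\Lambda-\sum_j\phi(j)I_{t+j}.$$

This is a nonnegative integer. Each later outage at a time $u$ withholds exactly $\Lambda$ units of service during $(u-4\tau,u]$. So for $t>t_0$,

$$0\le q(t)\le\Lambda\sum_{t<u<t+4\tau}I_u,$$

and $\langle q\rangle\le4\eta h(\Lambda)$.

For $t>t_0+1$ we have $\Delta s(t)=\sum_j\Delta\phi(j)I_{t+j-1}$. For each fixed $t$, this sum has independent terms and mean zero. For both $p=1$ and $p=2$, its $p$-th absolute moment is therefore at most $\eta\sum_j|\Delta\phi(j)|^p$. So the switching cost is at most $40\eta h(\Lambda)$. The lemma follows from $\eta h(\Lambda)=\Lambda/R$. ∎

## Appendix B: Proof of Lemma 4

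For $x>0$, let $\ell_x=\lceil\tau(x)\rceil\le2\tau(x)$ and

$$B_x(t)=\sum_{j=1}^{\ell_x}\big(X_{t+\ell_x+j}-X_{t+j}\big).$$

This has the law of $B_x=\xi_1+\dots+\xi_{\ell_x}$. Here the $\xi_j$ are independent copies of the symmetric variable $\xi=X-X'$, and $X'$ is an independent copy of $X$. We first show that even an offline schedule must pay for large values of $B_x(t)$.

**Lemma 11.** *Let $0<\epsilon\le1$. Let $\mathcal X$ consist of a single positive number, or be a set $\{x_0,2x_0,\dots,2^Jx_0\}$ with $x_0\ge\sqrt\alpha$. Then, with $c_0=1024$,*

$$\sum_{x\in\mathcal X}x\,\mathbb P(|B_x|\ge\epsilon x)\le c_0W/\epsilon^2.$$

*Proof.* Fix $T$, the arrivals and an optimal schedule. Put $Q=\sum_{t<T}q(t)$ and $G=\alpha\sum_{t\le T}|\Delta s(t)|^p$, so that $\liminf_T\mathbb E(Q+G)/T=W$.

Give weight $x$ to each pair $(t,x)$ with $x\in\mathcal X$, $0\le t<T-2\ell_x$ and $|B_x(t)|\ge\epsilon x$. Call $I=(t,t+2\ell_x]$ its window. From $X_u=q(u)-q(u-1)+s(u)$,

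$$|B_x(t)|\le q(t)+2q(t+\ell_x)+q(t+2\ell_x)+\ell_x\sum_{u\in I}|\Delta s(u)|.$$

So either (a) one of these three backlogs is at least $\epsilon x/8$, or (b) $\sum_{u\in I}|\Delta s(u)|\ge\epsilon x/(2\ell_x)$.

The pairs of type (a) have total weight at most

$$3\sum_{u<T}\ \sum_{x\in\mathcal X:\,x\le8q(u)/\epsilon}x\le48Q/\epsilon.$$

For a pair of type (b), integrality, Jensen's inequality and (2) show that the switching cost in its window is at least

$$\alpha\max\Big\{1,\ \frac{\epsilon x}{2\ell_x},\ \frac{(\epsilon x)^p}{(2\ell_x)^{2p-1}}\Big\}\ge\frac{\epsilon^2h(x)}{64}\ge\frac{\epsilon^2x\ell_x}{128}.$$

Go through these pairs in order of decreasing $x$, and keep a pair if its window misses all windows kept so far. Every window of type (b) then meets a kept window of the same or a larger scale.

Since $\ell_x$ is nondecreasing on $\mathcal X$, a kept window of scale $x$ meets at most $4\ell_x$ windows of each scale $x'\le x$. Their total weight is at most $8x\ell_x$. The kept windows are disjoint, so the pairs of type (b) have total weight at most $1024G/\epsilon^2$.

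Take expectations, divide by $T$, and pass to the lower limit. ∎

*Proof of Lemma 4.* Take $c_1=100c_0$, and write $\ell=\ell_\theta$ and $\tau=\tau(\theta)$. Lemma 11 gives

$$\mathbb P(|B_\theta|\ge\omega\theta)\le\omega^2/100,\qquad \mathbb P(|B_x|\ge x)\le1/100\quad(x\ge\theta).\tag{10}$$

Lévy's inequality for independent symmetric variables states that $\mathbb P(\max_j|\xi_j|\ge y)\le2\,\mathbb P(|B_x|\ge y)$. Its left side is at least $\frac12\min\{1,\ell_x\mathbb P(|\xi|\ge y)\}$. Hence

$$\mathbb P(|B_x|\ge y)<\tfrac14\quad\Longrightarrow\quad\ell_x\,\mathbb P(|\xi|\ge y)\le4\,\mathbb P(|B_x|\ge y).\tag{11}$$

For $x\ge\theta\ge2\lambda$ we have $\mathbb P(X'\le x)\ge1/2$. So (10) and (11) give

$$\ell_x\,\mathbb P(X\ge2x)\le8\,\mathbb P(|B_x|\ge x)\qquad(x\ge\theta).\tag{12}$$

*Excess jobs.* Let $x_j=2^j\max\{\theta,\sqrt\alpha\}$, so that $h(x_0)=h(\theta)$. Since $Z>0$ implies $X\ge2\theta$,

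$$\begin{aligned}\mathbb Eh(Z)&\le h(2x_0)\,\mathbb P(X\ge2\theta)+\sum_{j\ge0}h(4x_j)\,\mathbb P(X\ge2x_j)\\&\le32\,\theta\,\mathbb P(|B_\theta|\ge\theta)+128\sum_{j\ge0}x_j\,\mathbb P(|B_{x_j}|\ge x_j)\\&\le160c_0W\le2\theta.\end{aligned}$$

The second line uses (12), and the third uses Lemma 11.

*Variance.* Let $y=\omega\theta$ and $U=\sum_{j\le\ell}\min\{\xi_j^2,y^2\}$. Suppose that $\mathbb EU\ge8y^2$. Since $\operatorname{Var}U\le y^2\,\mathbb EU$, Chebyshev's inequality gives $\sum_j\xi_j^2\ge4y^2$ with probability at least $1/2$.

Given the $|\xi_j|$, the variable $B_\theta$ is a sum with independent fair signs, so its fourth moment is at most $3(\sum_j\xi_j^2)^2$. By the Paley–Zygmund inequality, $B_\theta^2\ge\frac14\sum_j\xi_j^2$ with conditional probability at least $3/16$. Thus $\mathbb P(|B_\theta|\ge y)\ge3/32$, contradicting (10).

So $\mathbb EU<8y^2$. The truncations $Y,Y'$ of $X,X'$ satisfy $|Y-Y'|\le\min\{|\xi|,2\theta\}$. By (10) and (11),

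$$2\ell\sigma^2\le\mathbb EU+4\theta^2\ell\,\mathbb P(|\xi|\ge y)\le10\,\omega^2\theta^2.\tag{13}$$

*Mean.* If $\omega\theta\ge\tau$, the required bound follows from $|\mu-m|\le1/2$. Otherwise (2) gives $\theta\tau\le\alpha/\omega^2$, and hence $\ell W/\alpha\le2/c_1$.

Let $T\to\infty$ along a sequence attaining $C_{\mathsf{OPT}}$. Take an optimal schedule, and choose $t$ uniformly and independently from $\{0,\dots,T-\ell-1\}$. Up to $o(1)$, we have the following bounds:

- $s$ changes in $(t,t+\ell]$ with probability at most $\ell W/\alpha\le2/c_1$;
- $q(t)$ or $q(t+\ell)$ exceeds $\omega\theta$ with probability at most $2W/(\omega\theta)\le2/c_1$;
- $Z_u>0$ for some $u\in(t,t+\ell]$ with probability at most $8/100$, by (10) and (12);
- $\big|\sum_{t<u\le t+\ell}(Y_u-\mu)\big|>4\omega\theta$ with probability at most $5/16$, by (13).

These bounds sum to less than $1$, so for some outcome none of the four events occurs. For that outcome, $s$ is a constant integer $s_0$ on $(t,t+\ell]$, and

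$$\Big|\sum_{t<u\le t+\ell}Y_u-\ell s_0\Big|=|q(t+\ell)-q(t)|\le\omega\theta.$$

Therefore $\tau|\mu-m|\le\ell|\mu-s_0|\le5\omega\theta$. ∎
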